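# Multi-Armed Bernoulli Bandits via Budgeted Single-Arm Stopping

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct an explicit policy for Bernoulli bandits with $K\ge2$ arms and horizon $T\ge1$ whose worst-case regret is at most $\sqrt{(K-1)T/3}<0.578\sqrt{KT}$. The bound holds for every $K$ and $T$ and has no additive term. It improves the guarantee $4.45\sqrt{KT}+10.75K$ of Liu, Wang, Kuhn and Wiesemann and the bound $\sqrt{2KT}$ of Lattimore and Szepesvári. We also solve the minimax problem exactly when $T+1\le 3K/4$, where its value is $T-T(T+1)/(2K)$. It follows that no constant below $\sqrt{8/27}>0.544$ is valid for all $K$ and $T$, so ours is within $6.1\%$ of the best possible. The results extend to rewards in $[0,1]$, and the policy requires no linear programming.

## 1. Introduction

In a stochastic multi-armed bandit (MAB) problem, a decision maker allocates $T$ pulls among $K$ arms with unknown means. The smallest attainable worst-case regret, $V_{K,T}$, has order $\sqrt{KT}$ for $T\ge K$. When only a few pulls per arm are available, the constants determine whether such a guarantee says anything at all.

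Liu et al. (2026) address this finite-horizon setting by building indices from minimax solutions of single-arm bandit (SAB) problems. Their main theorem bounds the regret by $4.45\sqrt{KT}+10.75K$, and a remark reports $1.51\sqrt{KT}+1.9K$ for other parameters. The first bound exceeds the trivial bound $T$ whenever $T\le38K$. This leads to the following question.

> *What is the smallest $C$ such that regret $C\sqrt{KT}$ can be guaranteed for every number of arms and every horizon?*

We show that this constant satisfies
$$\sqrt{8/27}\le C\le\sqrt{9/27}.$$
We attain the lower value when $T+1\le3K/4$ or $T\ge150(K-1)$. We do not determine whether it is attainable at the remaining horizons.

The upper bound rests on two ideas. The first is a stopping policy that pays for its pulls from a budget and stakes any remainder too small to buy a pull in a fair lottery. The budget is never overshot in expectation, which removes the additive term proportional to $K$. The second is a comparison with the run in which a best arm is deleted. Each pull of that run is weighted by the probability that it can also occur when the best arm is present. A Lagrange multiplier for the horizon then separates the arms and leaves a one-dimensional integral.

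Section 2 discusses earlier work. Section 3 introduces the stopping policy, and Section 4 converts it into an index. Section 5 states and proves the MAB guarantees and gives a finite implementation. The appendix proves the single-arm estimates and verifies the constants.

## 2. Literature review

### 2.1. Policy construction

Ranking an arm by the known reward against which it is still worth sampling is the principle of Gittins (1979). Running minima of such indices appear in the proof of Weber (1992). From Liu et al. (2026) we take the definition of an index through cumulative continuation probabilities and one uniform threshold per arm. Our stopping policy modifies their reward-shortfall rule, which they use as a cap on a minimax index.

Shortfall rules are closely related to the regularized greedy policies of Zhou, Li and Wang (2026). Those authors use score minima and Lundberg exponents to derive instance-dependent regret envelopes as the regularization grows. Our short-horizon policy never returns to an abandoned arm, like the rules for infinitely many arms studied by Berry et al. (1997).

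### 2.2. Optimality and regret guarantees

Audibert and Bubeck (2009) established the order $\sqrt{KT}$. The best earlier bound for general $K$ and $T$ that we know is $\sqrt{2KT}$, proved through minimax duality by Lattimore and Szepesvári (2019, Theorem 6). Zimmert and Lattimore (2019) achieve $\sqrt{2KT}+48K$ efficiently. Both results also cover adversarial rewards, which ours does not.

For two arms, Vogel (1960) and Bather (1983) give sharper estimates as $T\to\infty$. Fabius and van Zwet (1970) compute two-armed minimax policies at very short horizons, and Kobzar and Kohn (2022) treat the symmetric two-armed problem. For general $K$, Liu et al. (2026) express $V_{K,T}$ as a semi-infinite linear program. Theorem 2 below gives its value in closed form for $T+1\le3K/4$.

## 3. The Single-Armed Problem and a Budgeted Stopping Policy

### 3.1. The stopping policy

Consider one arm with i.i.d. Bernoulli rewards $Z_1,Z_2,\ldots$. Fix a known-arm reward $c>0$, possibly above one, and a budget $\beta\ge0$.

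The policy keeps an account measured in units of $c$. A pull costs one unit, and a success pays $1/c$ units. A balance $w<1$ is raised to one with probability $w$; otherwise the policy stops. Formally, let
$$w_0=\frac\beta c,\qquad w_{n+1}=\max\{w_n,1\}-1+\frac{Z_{n+1}}c,\qquad \rho_n^c=\prod_{j=0}^n\min\{w_j,1\},\tag{1}$$
with $\rho^c_{-1}=1$. Given an independent $U\sim\operatorname{Unif}(0,1)$, the policy takes observation $n+1$ if and only if $\rho_n^c>U$. Its number of pulls, and its probability of ever stopping when the mean is $p$, are
$$N(c)=\#\{n\ge0:\rho_n^c>U\},\qquad Q_p(c)=\mathbb P_p(N(c)<\infty).$$

### 3.2. Bounds on the two stopping errors

The first result limits the sampling of an arm that is worse than $c$.

**Proposition 1.** *If the arm has mean $q<c$, then $\mathbb E_q[N(c)]\le\beta/(c-q)$.*

The second limits the probability of abandoning a better arm. For $0<c<p\le1$, write $\theta=p-c$ and define
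$$\sigma=\begin{cases}\dfrac{\theta}{p(1-c)},&c\ge\frac12,\\[2ex] \dfrac{\theta}{1-c(2-p)},&c\le\frac12.\end{cases}\tag{2}$$
Then $0<\sigma\le1$. Let $f$ be the convex piecewise linear function given by
$$f(k+t)=(1-\sigma)^k(1-t\sigma),\qquad k\in\{0,1,\ldots\},\ t\in[0,1),$$
where $0^0=1$.

**Proposition 2.** *Let $0<c<p\le1$.*

*(a) $Q_p(c)\le f(\beta/c)$.*

*(b) If $\beta\ge0.461$, then $Q_p(c)\le e^{-27\beta\theta/4}$.*

*(c) $Q_p(c)\le e^{-8\theta(\beta-\theta)}$.*

## 4. From Budgeted Stopping Policies to Arm Indices

### 4.1. Budget schedules

We now let the budget depend on $c$. For a scale $b>0$, the *flat* schedule is $\beta(c)=b$, and the *tapered* schedule is
$$\beta(c)=\begin{cases}b,&c\le\frac12,\\ 4bc(1-c)_+,&c\ge\frac12.\end{cases}$$
For both, $\beta(c)$ and $\beta(c)/c$ are continuous and nonincreasing on $(0,\infty)$. The tapered schedule is used for small budgets, where a linear bound on $Q_p$ replaces the exponential ones.

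**Lemma 1.** *Use the tapered schedule with $b\le3/8$, and put $\kappa=4b\min\{2-p,10/9\}$. For $0<c<p\le1$,*
$$Q_p(c)\le\max\{1-\kappa(p-c),\ 0.186/p\}.$$

### 4.2. The arm index

Use the same rewards and the same threshold $U$ for every $c$. The index after $n$ observations is
$$I_n=\sup\{c>0:\rho_n^c>U\}.$$
By induction in (1), $\rho_n^c$ is continuous and nonincreasing in $c$. It equals one for small $c$ and tends to zero as $c\to\infty$. Hence $0<I_n<\infty$, and $I_n>c$ holds exactly when $\rho_n^c>U$. Since $\rho_n^c$ is also nonincreasing in $n$,
$$I_0\ge I_1\ge\cdots,\qquad N(c)=\#\{n\ge0:I_n>c\}.\tag{3}$$
In particular, $Q_p(c)$ is nondecreasing in $c$.

## 5. The Multi-Armed Policy and Its Worst-Case Regret

### 5.1. Model and policy

The arms have independent i.i.d. Bernoulli reward sequences with means $\mathbf p=(p_1,\ldots,p_K)$. Write $p=\max_kp_k$ and $\Delta_k=p-p_k$. If a policy $\pi$ pulls arm $A_t$ in round $t$, its regret and the minimax regret are
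$$R_T(\pi,\mathbf p)=\mathbb E\sum_{t=1}^T\Delta_{A_t},\qquad V_{K,T}=\inf_\pi\sup_{\mathbf p\in[0,1]^K}R_T(\pi,\mathbf p).$$
The infimum is over all nonanticipative randomized policies. We use two constructions, and in both each arm has its own independent threshold.

- The *index policy* pulls an arm whose current index is largest, breaking ties by arm number.
- The *single-pass policy* orders the arms uniformly at random. It samples each according to (1) with $c=\beta=3/5$ and moves to the next arm upon stopping. Each visited arm is pulled at least once, so one pass suffices when $T\le K$.

Put $x=T/(K-1)$. If $T+1\le3K/4$, let $\pi_{K,T}$ be the single-pass policy. Otherwise $x>1/2$, and $\pi_{K,T}$ is the index policy with the following parameters.

| Range | Schedule | Scale $b$ |
|---|---|---|
| $x\le3$ | tapered | $\min\{\sqrt x/4,\ 3/8\}$ |
| $3<x<150$ | flat | $4\sqrt x/15$ |
| $x\ge150$ | flat | $6\sqrt x/25$ |

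### 5.2. Performance

**Theorem 1.** *For all $K\ge2$ and $T\ge1$,*
$$\sup_{\mathbf p\in[0,1]^K}R_T(\pi_{K,T},\mathbf p)\le\sqrt{\frac{(K-1)T}{3}}.$$
*If $T+1\le3K/4$ or $T\ge150(K-1)$, the right side can be replaced by $\sqrt{8(K-1)T/27}$.*

**Theorem 2.** *If $T+1\le3K/4$, the single-pass policy is exactly minimax optimal, and*
$$V_{K,T}=T-\frac{T(T+1)}{2K}.$$

For $K=3n$, $T=2n$ and $n\ge4$, Theorem 2 gives $V_{K,T}=(4n-1)/3$. Letting $n\to\infty$ yields the lower bound in the following statement.

**Corollary 1.** $\displaystyle\sqrt{8/27}\le\sup_{K,T}\frac{V_{K,T}}{\sqrt{KT}}\le\sqrt{1/3}$.

This lower bound concerns guarantees valid at all horizons. It does not exclude smaller constants at long horizons.

**Remark 1.** Both theorems hold for rewards in $[0,1]$. As in Agrawal and Goyal (2012), replace each observed reward $Y$ by an independent $\operatorname{Ber}(Y)$ draw before passing it to the policy. This preserves the means and hence the regret.

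### 5.3. Proof of Theorem 2

#### Lower bound

Give a uniformly chosen arm mean one and all other arms mean zero. A policy sees only zeros until it pulls the chosen arm, so it has pulled that arm by round $t$ with probability at most $t/K$. Its average regret is therefore at least
$$\sum_{t=1}^T\Big(1-\frac tK\Big)=T(1-\tau),\qquad \tau:=\frac{T+1}{2K}\le\frac38.$$

#### Upper bound

Let $c=3/5$. If $p\le c$, the regret is at most $3T/5\le T(1-\tau)$. Suppose that $p>c$, and fix a best arm $k^\star$. By Proposition 2(a), its sampling never stops with probability at least $\sigma=\theta/(p(1-c))$.

Delete $k^\star$ from the random order and run the policy on the other arms for $T$ rounds, with the same rewards and thresholds. Let $J_t$ be the position of the arm pulled in round $t$ of this auxiliary run. Let $q_j$ and $N_j\in\{1,2,\ldots,\infty\}$ be the mean and the untruncated pull count of the arm in position $j$.

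The actual pulls of arms other than $k^\star$ form an initial segment of the auxiliary run. Auxiliary pull $t$ does not occur if $k^\star$ precedes the arm in position $J_t$ and is never stopped. Given the auxiliary run, this has probability at least $\sigma J_t/K$. Therefore
$$R_T\le\mathbb E\sum_{t=1}^T\big[(c-q_{J_t})_++\theta\big]\Big(1-\frac{\sigma J_t}K\Big).\tag{4}$$

The event $\{J_T\ge j\}$ depends only on the order and on the first $j-1$ arms. Conditioning on these and applying Proposition 1 bounds the contribution of the terms $(c-q_{J_t})_+$ by
$$c\,\mathbb E\sum_{j=1}^{J_T}\Big(1-\frac{\sigma j}K\Big).$$

For the terms with $\theta$, fix $j$ and put $S=N_1+\cdots+N_{j-1}$. The $N_i$ are exchangeable, and the event $\{J_T=j\}=\{S<T\le S+N_j\}$ is symmetric in the first $j-1$ of them. On this event, $\sum_tJ_t=\sum_{i<j}iN_i+j(T-S)$. Hence
$$\mathbb E\Big[\sum_{t=1}^TJ_t\,\Big|\,J_T=j\Big]=j\,\mathbb E\Big[T-\frac S2\,\Big|\,J_T=j\Big]\ge\frac{j(T+1)}2.$$

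Substituting both estimates in (4) gives $R_T\le\mathbb E\,\Phi(J_T)$, where
$$\Phi(j)=c\Big(j-\frac{\sigma j(j+1)}{2K}\Big)+\theta(T-\sigma\tau j).$$
For $j\le T$,
$$\Phi(j)-\Phi(j-1)=c\Big(1-\frac{\sigma j}K\Big)-\theta\sigma\tau\ge\frac35\cdot\frac14-\frac25\cdot\frac38=0.$$
Since $J_T\le T$, we obtain
$$R_T\le\Phi(T)=Tp(1-\sigma\tau)=T\Big[p-\frac52\Big(p-\frac35\Big)\tau\Big].$$
This is increasing in $p$ because $\tau\le3/8$, and it equals $T(1-\tau)$ at $p=1$. ∎

### 5.4. Proof of Theorem 1

If $T+1\le3K/4$, then $(T+1)/K\ge x$, and Theorem 2 gives
$$\frac{R_T}{K-1}\le x-\frac{x^2}2\le\sqrt{8x/27}.$$
The last step holds because $\sqrt x(1-x/2)$ is largest at $x=2/3$. It remains to analyze the index policy.

#### Reduction to a single integral

**Proposition 3.** *Let the best mean be $p>0$, let $\eta>0$, and let $d:(0,1)\to[0,\infty)$ be continuous with $v\,d(v)\le\eta$ for all $v$. Suppose that*
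$$0<c<p\ \text{ and }\ Q_p(c)>v>\eta/p\quad\Longrightarrow\quad p-c\le d(v).\tag{5}$$
*Then the index policy satisfies*
$$\frac{R_T}{K-1}\le\eta x+\sup_{\eta<\Delta\le p}\int_{\eta/\Delta}^1\frac{\beta(p-d(v))}{1-d(v)/\Delta}\,dv,\tag{6}$$
*where an empty supremum is zero.*

*Proof.* Define the indices $I_{k,n}$ for all $n$ from the full reward sequence of arm $k$. Fix a best arm $k^\star$, and put $I^\star=\inf_nI_{k^\star,n}$ and $F(c)=\mathbb P(I^\star\le c)$.

Run the index policy for $T$ rounds without $k^\star$, using the same rewards and thresholds. Suppose that in round $t$ it pulls arm $A_t'$, whose index is then $C_t$. This auxiliary run is independent of $I^\star$.

An arm's index changes only when that arm is pulled. Thus the actual pulls of arms other than $k^\star$ form an initial segment of the auxiliary run, and auxiliary pull $t$ can occur only if $I^\star\le C_t$. Using $y\le\eta+(y-\eta)_+$, we get
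$$R_T\le\mathbb E\sum_{t=1}^T\Delta_{A_t'}F(C_t)\le\eta T+\sum_{k\ne k^\star}\mathbb E\sum_{n\ge0}\big(\Delta_kF(I_{k,n})-\eta\big)_+.\tag{7}$$

An arm with gap $\Delta\le\eta$ contributes nothing to the last sum. An arm $k$ with gap $\Delta>\eta$ contributes
$$\Delta\int_{\eta/\Delta}^1\mathbb E\,\#\{n:F(I_{k,n})>v\}\,dv.\tag{8}$$
Fix $v\in(\eta/\Delta,1)$. Then $v>\eta/p$ and $d(v)\le\eta/v<\Delta$.

By (3), $F(c)\le Q_p(c')$ for all $c'>c$. Hence, by (5), $F(c)>v$ implies $c\ge p-d(v)$. The count in (8) is therefore at most the pull count $N(c)$ of arm $k$, for every $c\in(p_k,p-d(v))$. Apply Proposition 1 and let $c\uparrow p-d(v)$. The expected count is at most $\beta(p-d(v))/(\Delta-d(v))$, which proves (6). ∎

We evaluate (6) with the following inequalities, proved in Appendix A.3.

**Lemma 2.**

*(a) For $0<w<1/0.31$, $\displaystyle\int_0^{1-0.31w}\frac{ds}{1-ws}\le1.175$.*

*(b) For $z>0.45$, $\displaystyle\int_{0.45/z}^1\frac{z\,dv}{z+\log v}\le1.223$.*

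#### The flat schedule

For $\lambda>0$, take $d(v)=\log(1/v)/\lambda$ and $\eta=0.45/\lambda$. Then $v\,d(v)\le1/(e\lambda)<\eta$. Whenever (5) holds, Lemma 2(b) with $z=\lambda\Delta$ gives
$$\frac{R_T}{K-1}\le\frac{0.45x}\lambda+1.223b.\tag{9}$$

If $3<x<150$, then $b=4\sqrt x/15>0.461$, so Proposition 2(b) gives (5) with $\lambda=27b/4$. The right side of (9) is
$$\Big(\frac14+\frac{4\cdot1.223}{15}\Big)\sqrt x<0.5762\sqrt x<\sqrt{x/3}.$$

If $x\ge150$, then $b=6\sqrt x/25>2.9$. Take $\lambda=15b/2$, so that $\eta=0.06/b$. For $\theta=p-c\le b/16$, Proposition 2(c) gives $Q_p(c)\le e^{-\lambda\theta}$. For $\theta>b/16$, monotonicity gives
$$Q_p(c)\le Q_p(p-b/16)\le e^{-15b^2/32}<\eta,$$
because $be^{-15b^2/32}$ is decreasing for $b\ge2.9$ and is below $0.057$ at $b=2.9$. Thus (5) holds, and the right side of (9) is $0.54352\sqrt x<\sqrt{8x/27}$.

#### The tapered schedule

Let $1/2<x\le3$. With $\kappa$ from Lemma 1, take $d(v)=(1-v)/\kappa$ and $\eta=0.31/\kappa$. Then $v\,d(v)\le1/(4\kappa)<\eta$. Since $\kappa\le5/3$, we have $\eta\ge0.186$, so Lemma 1 gives (5).

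Put $w=1/(\kappa\Delta)$, $s_0=1-0.31w$ and $\beta_s=\beta(p-s/\kappa)$. The function $\beta_s$ is nondecreasing in $s$ and at most $b$. By Lemma 2(a), the integral in (6) satisfies
$$\int_0^{s_0}\frac{\beta_s\,ds}{1-ws}\le\int_0^{s_0}\beta_s\,ds+\beta_{s_0}(1.175-s_0)\le\int_0^1\beta_s\,ds+0.175b.$$
On $[1/2,1]$ we have $b-\beta(c)=4b(c-1/2)^2$. Since $\kappa(p-1/2)<1$, integration yields
$$\frac{R_T}{K-1}\le\frac{0.31x}\kappa+1.175b-\frac{4b\kappa}3\Big(p-\frac12\Big)_+^3.$$

If $p\le8/9$, then $\kappa=40b/9$, and we drop the last term. Otherwise write $p=(8+t)/9$ with $t\in[0,1]$. Then $\kappa=4b(2-p)\ge4b$, and convexity gives
$$\frac1{2-p}\le0.9+0.1t,\qquad\Big(p-\frac12\Big)^3\ge\frac18-\frac{1-t}{12}\ge\frac t8.$$
In both cases,
$$\frac{R_T}{K-1}\le\frac{0.06975x}b+1.175b+\Big(\frac{0.00775x}b-\frac{2b^2}3\Big)_+.\tag{10}$$

For $1/2<x\le9/4$ we have $b=\sqrt x/4$, and the right side of (10) is
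$$\Big[0.57275+\Big(0.031-\frac{\sqrt x}{24}\Big)_+\Big]\sqrt x<0.575\sqrt x.$$
For $9/4\le x\le3$ we have $b=3/8$, and it is $0.186x+0.440625$. This is below $0.5766\sqrt x$ at both endpoints, and hence throughout the interval by concavity. Since $0.5766<1/\sqrt3$, Theorem 1 follows. ∎

### 5.5. Implementation on a finite grid

Exact indices are not needed. For an integer $L\ge2$, maintain (1) only at $c=1/L,\ldots,(L-1)/L$. These values determine the rounded index
$$\hat I_n=\min\{1,\lceil LI_n\rceil/L\},$$
which can be updated in $O(L)$ arithmetic operations per round.

The comparison leading to (7) applies to rounded indices, with $F$ replaced by the distribution function $\hat F$ of $\inf_n\hat I_{k^\star,n}$. At grid points below one, $\hat F\le F$. Hence $\hat F(\hat I_{k,n})>v>\eta/p$ implies $I_{k,n}\ge p-d(v)-1/L$.

Charge $1/L$ to every round and replace each gap $\Delta$ by $\Delta-1/L$. This gives (6) with an additional term $x/L$ and with the argument of $\beta$ lowered by $1/L$. The latter change affects only the tapered schedule, which is $3/2$-Lipschitz. The regret bound therefore increases by at most $(T+2(K-1))/L\le5T/L$.

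Each index-policy bound in Section 5.4 has slack exceeding $0.0005\sqrt{(K-1)T}$. Theorem 1 thus holds unchanged for rounded indices whenever $L\ge10^4\sqrt x$.

## Appendix A. Remaining proofs and calculations

### A.1. Single-arm bounds

**Proof of Proposition 1.** Since $\min\{w,1\}\max\{w,1\}=w$, equation (1) gives
$$\rho_n^cw_{n+1}=\rho_{n-1}^cw_n+\rho_n^c\Big(\frac{Z_{n+1}}c-1\Big).$$
The reward $Z_{n+1}$ is independent of $\rho_n^c$. Summing and taking expectations gives
$$0\le\frac\beta c-\Big(1-\frac qc\Big)\sum_{j=0}^n\mathbb E_q[\rho_j^c].$$
Let $n\to\infty$ and use $\mathbb E_q[N(c)]=\sum_j\mathbb E_q[\rho_j^c]$. ∎

**Proof of Proposition 2.** Let $Z\sim\operatorname{Ber}(p)$. Suppose that a bounded measurable function $\varphi\ge0$ satisfies
$$\begin{aligned}\mathbb E\,\varphi(w-1+Z/c)&\le\varphi(w),&&w\ge1,\\ 1-w+w\,\mathbb E\,\varphi(Z/c)&\le\varphi(w),&&0\le w\le1.\end{aligned}\tag{11}$$
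Then $1-\rho_{n-1}^c+\rho_{n-1}^c\varphi(w_n)$ is a supermartingale, so
$$Q_p(c)=\lim_n\mathbb E[1-\rho_n^c]\le\varphi(\beta/c).$$

*Part (a).* We verify (11) for $f$. Put $r=1-\sigma$ and $a=(1-c)/c$. Jensen's inequality for a geometric variable on $\{1,2,\ldots\}$ with mean $w$ gives
$$f(w)\le\frac r{r+w\sigma},\qquad w\ge1.\tag{12}$$

Since $f(k+a)=r^kf(a)$, the first inequality in (11) holds at all integers $k\ge1$ provided that $p(1-rf(a))\ge\sigma$.

- If $c\ge1/2$, then $f(a)=1-a\sigma$ and $pra=1-p$. Thus $p(1-rf(a))=\sigma p(1+ra)=\sigma$.
- If $c\le1/2$, then (12) gives $p(1-rf(a))\ge\sigma p(r+a)/(r+a\sigma)$. By (2), $p(r+a)=r+a\sigma$, so this equals $\sigma$.

For $w=k+t$ with $k\ge1$ and $0<t<1$, the values $f(w)$ and $f(w-1)$ equal their linear interpolations between $t=0$ and $t=1$. The value $f(w+a)$ is at most its interpolation, by convexity. The first inequality therefore holds for all $w\ge1$. The second follows from the case $w=1$, because $f(w)=1-w+wf(1)$ on $[0,1]$.

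*Part (b).* Write $m=\beta/c=k+t$ with $k=\lfloor m\rfloor$. We may assume that $f(m)>0$. Let $\nu=m/2$ if $m<1$, and $\nu=0.41$ otherwise. We claim that
$$k+t^j\ge jm\nu^{j-1},\qquad j\ge1.$$
For $m<1$ this reduces to $2^{j-1}\ge j$. For $m\ge1$ we have $(k+t^j)/m\ge(1+t^j)/(1+t)$. This ratio is at least $1$, $2\sqrt2-2$, $3/4$ and $1/2$ for $j=1$, $j=2$, $j=3$ and $j\ge4$, respectively. Each of these is at least $j(0.41)^{j-1}$.

Consequently,
$$-\log f(m)=\sum_{j\ge1}\frac{k+t^j}j\sigma^j\ge\frac{m\sigma}{1-\nu\sigma}=\frac{\beta\theta}{D(\theta)},\qquad D(\theta):=c\theta\Big(\frac1\sigma-\nu\Big).$$
For fixed $c$, formula (2) shows that $D$ is affine in $\theta\in[0,1-c]$, with
$$D(0)=c(1-c)\max\{c,1-c\}\le\frac4{27},\qquad D(1-c)=c(1-c)(1-\nu).$$
If $m\ge1$, the last value is at most $0.59/4<4/27$. If $m<1$, it equals
$$(1-c)(c-\beta/2)\le\frac{(1-\beta/2)^2}4\le\frac{0.7695^2}4<\frac4{27}.$$
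Thus $D\le4/27$ on the whole interval, and (b) follows from (a).

*Part (c).* We use the inequality of Hoeffding (1963): if $Y\sim\operatorname{Ber}(u)$, then $\mathbb E e^{-\xi Y}\le e^{-\xi u+\xi^2/8}$. Put
$$\zeta=8\theta,\qquad\gamma=\zeta^2/8=\zeta\theta,\qquad\varphi(w)=\min\{1,e^{\gamma-\zeta cw}\}.$$
Both left sides in (11) are at most one. The first inequality then follows from $\mathbb E e^{-\zeta(Z-c)}\le1$. The left side of the second is at most
$$1-wp+wp\,e^{-(\zeta-\gamma)}\le\exp\Big(-(\zeta-\gamma)wp+\frac{(\zeta-\gamma)^2}8\Big)\le e^{\gamma-\zeta cw}.$$
Here we used $0\le\gamma\le\zeta$ and $(\zeta-\gamma)p=\zeta(1-\theta)p\ge\zeta c$. Hence $Q_p(c)\le e^{\gamma-\zeta\beta}$, which is (c). ∎

### A.2. The tapered schedule

**Proof of Lemma 1.** If $c\ge b$, then $\beta(c)/c\le1$, and Proposition 2(a) gives $1-Q_p(c)\ge\sigma\beta(c)/c$. This lower bound equals
$$\frac{4b\theta}p\quad\text{for }c\ge\tfrac12,\qquad\frac{b\theta}{c(1-c(2-p))}\quad\text{for }b\le c\le\tfrac12.$$
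Both expressions are at least $4b(2-p)\theta\ge\kappa\theta$. The first uses $p(2-p)\le1$, and the second uses $y(1-y)\le1/4$ with $y=c(2-p)$.

If $c<b$, then Proposition 2(a) and (12) give
$$Q_p(c)\le\frac M{M+b\theta},\qquad M:=c(1-c)(1-p).$$
When $M+b\theta\le9/40$, this yields $1-Q_p(c)\ge40b\theta/9\ge\kappa\theta$.

Suppose instead that $M+b\theta>9/40$. We first show that $\theta>0.44$. The expression $c(1-c)(1-c-\theta)+3\theta/8$ bounds $M+b\theta$ and increases in $\theta$. At $\theta=0.44$, the arithmetic–geometric mean inequality for $c$, $0.3(1-c)$ and $0.7(0.56-c)$ bounds it by
$$\frac{(0.692/3)^3}{0.21}+0.165<0.224<\frac9{40}.$$
Hence $\theta>0.44$. Since $p(1-c)\le(1+\theta)^2/4$ and $c(1-p)\le(1-\theta)^2/4$,
$$p\,Q_p(c)\le\frac{40}9\,pM\le\frac5{18}(1-\theta^2)^2<0.181<0.186.\qquad∎$$

### A.3. Verification of the scalar constants

**Proof of Lemma 2.** *Part (a).* The integral equals $-w^{-1}\log(1-w+0.31w^2)$. It suffices to prove that
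$$\phi(w):=(1-w+0.31w^2)e^{1.175w}\ge1,\qquad w\ge0.$$
We have $\phi(0)=1$, and $\phi'$ has the sign of $0.175-0.555w+0.36425w^2$. The only interior local minimum is at the larger root of this quadratic, which lies in $(1.0779,1.0781)$. At that root,
$$\phi\ge(1-1.0781+0.31\cdot1.0779^2)\,e^{1.175\cdot1.0779}>0.282\cdot3.548>1.$$

*Part (b).* Put $y=0.45$ and $\delta(z)=z-\log(z/y)$, so that $\delta(z)\ge1+\log y>0$. The integral equals
$$g(z)=ze^{-z}\int_{\delta(z)}^z\frac{e^t}t\,dt=ze^{-z}\Big[\log\frac z{\delta(z)}+\sum_{j\ge1}\frac{z^j-\delta(z)^j}{j\cdot j!}\Big].\tag{13}$$
Differentiation gives
$$g'(z)=1-\Big(1-\frac1z\Big)\Big(g(z)+\frac y{\delta(z)}\Big).$$
Thus $g'>0$ for $y<z\le1$. For $z>1$, $g'$ has the sign of $h-g$, where
$$h(z)=\frac z{z-1}-\frac y{\delta(z)}.$$

At $z_0=1.69$ we have $0.36676<\delta(z_0)<0.36677$, so $\Gamma:=h(z_0)$ lies in $(1.222,1.223)$. In (13) at $z_0$, the prefactor is below $0.3119$, the logarithm is below $1.528$, and the series is below $2.384$. For the series, the terms after the tenth sum to less than $10^{-6}$. Hence
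$$g(z_0)<1.221<\Gamma.$$

We next determine the sign of $h-\Gamma$. Write $z=1+t$ and $\epsilon=\Gamma-1$, so that
$$h(z)-\Gamma=\frac{1-\epsilon t}t-\frac y{\delta(z)}.$$
This is negative for $t\ge1/\epsilon$. For $0<t<1/\epsilon$, its sign is opposite to that of $\psi(t)=yt/(1-\epsilon t)-\delta(1+t)$. Moreover,
$$\psi'(t)=\frac y{(1-\epsilon t)^2}-\frac t{1+t}\ge(0.45+0.19t)-(0.36+0.16t)>0,$$
where $t/(1+t)\le0.36+0.16t$ is equivalent to $(0.6-0.4t)^2\ge0$. Therefore $h>\Gamma$ on $(1,z_0)$ and $h<\Gamma$ on $(z_0,\infty)$.

Any point with $g=\Gamma$ thus has $g'>0$ if it lies to the left of $z_0$, and $g'<0$ if it lies to the right. But $g(z_0)<\Gamma$, so the nearest such point on the left would have $g'\le0$, and the nearest on the right would have $g'\ge0$. No such point exists, and $g<\Gamma<1.223$ on $(y,\infty)$. ∎
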